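# An Exact Condition for Extending Classes of Languages Identifiable in the Limit from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L$ be a class of languages over an alphabet of $m$ symbols, and let $\mathcal C(\mathcal L,\mathcal X)$ be its extension by a class $\mathcal X$ of sets of at most $m$ nonempty strings. Wakatsuki, Tomita and Yamada gave a sufficient condition on $\mathcal X$ for the extension to be identifiable in the limit from positive data whenever $\mathcal L$ is identifiable and closed under inverse coding morphism. For recursively enumerable $\mathcal X$ and conjectures with decidable membership, we replace it by a strictly weaker condition that is necessary and sufficient: $\mathcal X$ consists of pairwise *compatible* codes. Compatibility of two codes is decidable. For fixed $m$ and $k$, we also show that the extension of the $k$-definite languages by *all* codes is polynomial time identifiable in the sense of Yokomori. The corresponding extension of the $k$-reversible languages is identifiable from polynomial time and data, but for $m\ge2$ it is not polynomial time identifiable in Yokomori's sense. This answers a question of the same authors.

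## 1 Introduction

Gold [8] introduced identification in the limit and proved that positive data do not suffice to identify the regular languages. Angluin [1] characterized the indexed families for which they do suffice. She also gave an algorithm with polynomial update time for the class $\mathcal Rev_k$ of $k$-reversible languages [2].

Yokomori [16] proposed a stronger notion of efficiency, which also bounds the number of prediction errors, and achieved it for strictly deterministic automata. The edges of these automata carry strings with distinct first symbols, so a learner must find both the automaton and the way in which examples are cut into labels. Uemura and Sato [13] studied reversible automata labelled by a special kind of prefix code.

In general, a base class $\mathcal L$ and a class $\mathcal X$ of label sets determine an extended class $\mathcal C(\mathcal L,\mathcal X)$. Kobayashi and Yokomori [10] gave sufficient conditions for homomorphic images to be identifiable. As reported in [14], their results cover $\mathcal C(\mathcal Rev_k,\mathcal X_0)$, where $\mathcal X_0$ is the class of all codes. The work closest to ours is that of Wakatsuki, Tomita and Yamada [14]. They allow any identifiable base class closed under inverse coding morphism, provided that *coarsest* codes exist in $\mathcal X$ and can be learned. They obtain polynomial time identification of the $k$-definite languages extended by strict prefix codes or by strict suffix codes. They leave open whether $\mathcal C(\mathcal Rev_k,\mathcal X_0)$ can be identified in polynomial time in Yokomori's sense.

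In this paper we dispense with coarsest codes. The base alphabet has $m$ symbols, $\mathcal X$ is recursively enumerable, and conjectures have decidable membership. We first show that an extension by codes is identifiable exactly when the extensions by two codes at a time are uniformly identifiable (Theorem 1). This needs no assumption on $\mathcal L$. From it we derive our main result: the conclusion of [14, Theorem 1] holds for all the base classes allowed there if and only if $\mathcal X$ consists of pairwise compatible codes (Theorem 2).

For base classes with an additional approximation property, we then give an algorithm that handles all codes and is efficient for fixed $m$ (Theorems 3 and 4). Finally, we answer the question of [14] in the negative, and show that exponential dependence on $m$ is unavoidable already for prefix codes (Theorem 5).

## 2 Definitions

### 2.1 Basic Notation

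We use a *base alphabet* $\Delta$ with $|\Delta|=m$ and a finite alphabet $\Sigma$ for the examples. The empty string is $\varepsilon$, and a *factor* is a contiguous substring. For a set $S$ of strings, $\mathrm{alph}(S)$ is the set of symbols occurring in $S$. We put $\|S\|=\sum_{w\in S}(|w|+1)$ and $u^{-1}S=\{z\mid uz\in S\}$.

A deterministic finite automaton (DFA) may have undefined transitions. A nondeterministic one (NFA) has one initial state and no $\varepsilon$-moves. It is *unambiguous* if each string has at most one accepting path.

### 2.2 Identification in the Limit and Its Efficiency

Target languages are nonempty. Conjectures come from a recursive set of representations $r$ for which "$w\in L(r)$" is decidable, as the algorithm of [14] also requires.

A *positive presentation* of $L$ is an infinite sequence $w_1,w_2,\ldots$ whose set of terms is $L$. We write $S_i=\{w_1,\ldots,w_i\}$. An algorithm *identifies* a class if, on each positive presentation of each member $L$, its conjectures are eventually equal to one representation of $L$.

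When time is not at issue, we may assume that an algorithm returns a conjecture on every finite sequence. Indeed, at stage $i$ we can simulate it for $i$ steps and return its latest conjecture, or a default one. We use the following form of Gold's theorem.

**Proposition 1.** ([8], [1]) Let $T$ be a finite subset of an infinite language $L$. A class containing $L$ and all nonempty finite $S$ with $T\subseteq S\subseteq L$ is not identifiable. □

**Definition 1.** An *implicit error* occurs when $w_{i+1}$ is not in the language of the $i$-th conjecture. Suppose that an algorithm identifies a class.

(1) (Yokomori [16]) The class is *polynomial time identifiable* if the update time is polynomial in the size of the target and the total length of the examples, and the number of implicit errors is polynomial in the size of the target and the maximum length $l$ of the examples read.

(2) (After de la Higuera [9]) The class is *identifiable from polynomial time and data* if the update time is polynomial in $\|S_i\|$ and every target has a subset $C$, with $\|C\|$ polynomial in the size of the target, such that the conjecture is correct and final as soon as $C\subseteq S_i$. □

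## 3 Language Classes Extended by Compatible Codes

We begin with the framework of [14].

**Definition 2.** A *factorizing set* is a set $X$ of at most $m$ nonempty strings over $\Sigma$. It is a *code* if every string of $X^*$ has exactly one factorization over $X$. For a class $\mathcal L$ of languages over $\Delta$ and a class $\mathcal X$ of factorizing sets, $\mathcal C(\mathcal L,\mathcal X)$ consists of all $\varphi(K)$ such that $K\in\mathcal L$ and the morphism $\varphi$ maps $\mathrm{alph}(K)$ bijectively onto a member of $\mathcal X$. □

The bound $m$ is part of the word "code" throughout. Larger sets contribute no language to the extension. The proof in [14] imposes the same bound when it takes the alphabet of the coarsest code inside the base alphabet.

A *coding morphism* is an injective morphism from $\Gamma^*$ to $\Sigma^*$ or $\Delta^*$, where $\Gamma\subseteq\Delta$. A morphism is injective iff it maps $\Gamma$ bijectively onto a code [5]. For a code $Y$, let $\varphi_Y$ map the first $|Y|$ symbols of $\Delta$ to the strings of $Y$ in lexicographic order.

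Theorem 1 of [14] states that $\mathcal C(\mathcal L,\mathcal X)$ is identifiable under the next two conditions.

**Condition 1.** $\mathcal L$ is identifiable and *closed under inverse coding morphism*: if $K\in\mathcal L$ and $\alpha:\Gamma^*\to\Delta^*$ is a coding morphism with $K\subseteq\alpha(\Gamma^*)$, then $\alpha^{-1}(K)\in\mathcal L$. □

**Condition 2.** $\mathcal X$ consists of codes. Every nonempty $S$ with $S\subseteq X^+$ for some $X\in\mathcal X$ has a *coarsest* code $Z\in\mathcal X$, meaning that $S\subseteq Z^*\subseteq Y^*$ for all $Y\in\mathcal X$ with $S\subseteq Y^*$. Some algorithm finds $Z$ in the limit from any positive presentation of $S$. □

In place of one coarsest code, we shall follow all the codes that have no superfluous string.

**Definition 3.** A code $Y$ is *tight* for $S$ if $S\subseteq Y^*$ and no proper subset of $Y$ has this property. Equivalently, $S\subseteq Y^*$ and every string of $Y$ occurs in the factorization of a string of $S$. □

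A code that produces a language as in Definition 2 is tight for that language. Tight codes are found by the following branching search, which is of the kind used in proofs of finite elasticity [15].

Given $L\subseteq\Sigma^*$, choose a *witness* $w(Y)\in L-Y^*$ for each code $Y$ with $L\not\subseteq Y^*$. Let $\mathcal N$ be the least class of codes with these properties:

- $\emptyset\in\mathcal N$.
- If $Y\in\mathcal N$ has a witness, $y$ is a nonempty factor of $w(Y)$, and $Y\cup\{y\}$ is a code, then $Y\cup\{y\}\in\mathcal N$.

Let $T$ be the set of witnesses of members of $\mathcal N$.

**Lemma 1.** (1) $\mathcal N$ and $T$ are finite. If the strings of $T$ have length at most $l$, then $|\mathcal N|\le(l+1)^{2m}$.

(2) Every code $Z$ with $T\subseteq Z^*$ has a subset $Y\in\mathcal N$ with $L\subseteq Y^*$.

(3) If $T\subseteq S\subseteq L$, then $S$ and $L$ have the same tight codes, and these belong to $\mathcal N$.

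*Proof:* (1) The search is finitely branching and has depth at most $m$. A string of length at most $l$ has at most $F=l(l+1)/2$ nonempty factors, and $\sum_{d=0}^mF^d\le(F+1)^m\le(l+1)^{2m}$.

(2) Take a maximal $Y\in\mathcal N$ contained in $Z$. If $Y$ had a witness, then $w(Y)\in Z^*-Y^*$ would have a factor $y\in Z-Y$. The subset $Y\cup\{y\}$ of $Z$ is a code, so it would belong to $\mathcal N$. This contradicts maximality.

(3) By (2), a code $Z$ satisfies $S\subseteq Z^*$ iff it satisfies $L\subseteq Z^*$. Hence the minimal such codes coincide. Each of them equals its subset $Y$ given by (2). □

**Lemma 2.** If $w_1,\ldots,w_i$ have length at most $l$, then at most $(l+1)^{2m}$ codes are tight for one or more of $S_1,\ldots,S_i$. For fixed $m$, the tight codes for $S_i$ can be listed in time polynomial in $\|S_i\|$.

*Proof:* Run the search for $L=S_i$, with the earliest example outside $Y^*$ as $w(Y)$. Let $Z$ be tight for $S_j$, where $j\le i$, and take a maximal $Y\in\mathcal N$ contained in $Z$. If $Y\ne Z$, then $S_j\not\subseteq Y^*$, so $w(Y)\in S_j\subseteq Z^*$. Then $Y$ can be enlarged inside $Z$ as in Lemma 1(2). Hence $Z=Y\in\mathcal N$.

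Factorizing a string and testing whether a set is a code take polynomial time, the latter by the Sardinas–Patterson test [5]. □

We now define the property that replaces Condition 2.

**Definition 4.** Let $X,Y$ be codes and $M=X^*\cap Y^*$. A *bridge* between $X$ and $Y$ is a pair of coding morphisms $f,g:\Gamma^*\to\Sigma^*$ such that

1. $f(\Gamma)\subseteq X^*$ and $g(\Gamma)\subseteq Y^*$, and
2. for every $w\in M$ there is $u\in\Gamma^*$ with $f(u)=g(u)=w$.

The codes are *compatible* if they have a bridge, or if at least one of them is not tight for $M$. □

A bridge groups the two factorizations of each common string into blocks so that both spell the same base string. The blocks themselves may differ.

**Condition 3.** $\mathcal X$ consists of codes, and any two of them are compatible. □

**Lemma 3.** Compatibility of two codes is decidable, and a bridge can be computed when one exists.

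*Proof:* Since $M$ is regular, tightness for $M$ is decidable, and the search of Lemma 1 for $M$ can be carried out with shortest witnesses. Restricting a bridge to $\mathrm{alph}(f^{-1}(M))$ gives a bridge whose two codes are tight for $M$. Thus only finitely many known pairs $(f,g)$ need be tried.

For each pair we test requirement 1, the inclusion $M\subseteq f(\Gamma^*)$, and whether $f$ and $g$ agree on the regular language $f^{-1}(M)$. The last test is effective, since agreement of two morphisms on a context-free language is decidable [7]. □

**Lemma 4.** Condition 2 implies Condition 3.

*Proof:* Let $X,Y\in\mathcal X$ and $M=X^*\cap Y^*$. If $M=\{\varepsilon\}$, then $\Gamma=\emptyset$ gives a bridge. Otherwise the coarsest code $Z$ for $M-\{\varepsilon\}$ satisfies $Z^*=M$, and $f=g=\varphi_Z$ is a bridge. □

**Example 1.** Let $m\ge3$, $X=\{abc,dc,bab\}$ and $Y=\{ab,cb,cd\}$. Holub observed that $M=(abc(dc)^*bab)^*$, which is not finitely generated [6, Example 7]. By the proof of Lemma 4, no class containing both codes satisfies Condition 2.

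Nevertheless, they are compatible. Let $f$ map $x,y,z$ to $abc,dc,bab$, and let $g$ map them to $ab,cd,cbab$. Both images are prefix codes, and $f(xy^jz)=g(xy^jz)=abc(dc)^jbab$ for all $j$. □

**Example 2.** Let $m\ge2$, $X=\{b,ab\}$ and $Y=\{b,ba\}$. Both are tight for $M$, because $bab\in M$. Suppose that $(f,g)$ is a bridge. Write $b(ab)^j=f(u)=g(u)$ with $j$ so large that $|u|\ge3$.

By uniqueness of the $X$-factorization, $f$ maps the first symbol of $u$ into $b(ab)^*$ and the second into $(ab)^+$. So these symbols differ. By uniqueness of the $Y$-factorization, $g$ maps both into $(ba)^+$. Their images commute, contradicting the injectivity of $g$. Hence $X$ and $Y$ are incompatible. □

## 4 Identification Algorithm

Let $\mathcal X$ be a recursively enumerable class of codes. A *pair learner* is an algorithm $\mathcal B$ which, given any $X,Y\in\mathcal X$ (possibly equal), identifies $\mathcal C(\mathcal L,\{X,Y\})$. Write $h_j(X,Y)$ for its conjecture on $w_1,\ldots,w_j$.

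Our algorithm looks for a code whose conjectures settle on the same language against every rival. Apsītis et al. [3], [4] discovered, for finitely many classes, that identifiability of small unions can force identifiability of a larger union. Our comparison of learners follows that idea, and Lemma 1 makes it applicable to infinitely many codes.

**Identification Algorithm $\mathcal A$**

**Input:** a positive presentation of a language in $\mathcal C(\mathcal L,\mathcal X)$

**Output:** a sequence of conjectures

**Procedure** at stage $i$:

1. Read $w_i$. Run the enumeration of $\mathcal X$ for $i$ steps, and let $\mathcal T_i$ consist of the enumerated codes that are tight for $S_i$.
2. For $X\in\mathcal T_i$, let $c_i(X)$ be the number of $j$ with $2\le j\le i$ such that, for some $Y\in\mathcal T_i$,
   - $h_j(X,Y)\ne h_{j-1}(X,Y)$, or
   - the languages of $h_j(X,Y)$ and $h_j(X,X)$ differ on a string of length at most $j$.
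3. Select $X\in\mathcal T_i$ with least $c_i(X)$, breaking ties in a fixed order, and output $h_i(X,X)$. If $\mathcal T_i$ is empty, output a default conjecture.

### 4.1 Correctness of the Algorithm

**Lemma 5.** If $\mathcal B$ is a pair learner, then $\mathcal A$ identifies $\mathcal C(\mathcal L,\mathcal X)$.

*Proof:* Let the target $L$ be produced by $X_*\in\mathcal X$. By Lemma 1, $\mathcal T_i$ is eventually a fixed finite class $\mathcal T$ containing $X_*$. From then on, each $c_i(X)$ is nondecreasing in $i$.

For every $Y\in\mathcal T$, the sequence $h_j(X_*,Y)$ converges to a representation of $L$. Hence $c_i(X_*)$ is bounded. The bounded counters become constant and the others tend to infinity. So the selection settles on a code $X$ with a bounded counter.

For this $X$, all the sequences $h_j(X,Y)$ with $Y\in\mathcal T$ converge, and their limits represent the same language. Taking $Y=X_*$ shows that this language is $L$. □

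Conversely, an algorithm for the whole extension is a pair learner that ignores $X$ and $Y$. We obtain the following theorem.

**Theorem 1.** Let $\mathcal L$ be any class of languages over $\Delta$, and let $\mathcal X$ be a recursively enumerable class of codes. Then $\mathcal C(\mathcal L,\mathcal X)$ is identifiable in the limit from positive data iff a pair learner exists. □

We next build a pair learner from an algorithm $\mathcal A_{\mathcal L}$ for the base class. Its conjectures are pairs $(r,f)$ representing $f(L(r)\cap\Gamma^*)$, where $\Gamma^*$ is the domain of $f$.

**Lemma 6.** Under Conditions 1 and 3, a pair learner exists.

*Proof:* We use an observation from [14, Lemma 4]. Suppose that $L=\varphi(K)$ is produced by the code $X$, and that a coding morphism $f$ satisfies $L\subseteq f(\Gamma^*)\subseteq X^*$. Then $\alpha=\varphi^{-1}\circ f$ is a coding morphism with $K\subseteq\alpha(\Gamma^*)$, so

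$$f^{-1}(L)=\alpha^{-1}(K)\in\mathcal L.\tag{1}$$

Given $X,Y$, choose $f$ at stage $i$ as follows. If exactly one of them is tight for $S_i$, take $\varphi_X$ or $\varphi_Y$ accordingly. If both are, they are also tight for $X^*\cap Y^*$, and we take $f$ from the bridge $(f,g)$ computed by Lemma 3. Output $(r,f)$, where $r$ is the conjecture of $\mathcal A_{\mathcal L}$ on $f^{-1}(w_1),\ldots,f^{-1}(w_i)$. If neither code is tight, output a default conjecture.

Let $L\in\mathcal C(\mathcal L,\{X,Y\})$. By Lemma 1, the choice of $f$ is eventually constant. If only one code is tight for $L$, then it produces $L$, and (1) applies. If both are tight, then $f^{-1}(L)=g^{-1}(L)$. In that case (1) applies to $f$ if $X$ produces $L$, and to $g$ if $Y$ does.

In all cases $\mathcal A_{\mathcal L}$ receives a positive presentation of $f^{-1}(L)\in\mathcal L$. Thus $(r,f)$ converges to a representation of $L$. □

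### 4.2 Necessity of the Condition

We show that neither part of Condition 3 can be weakened.

**Lemma 7.** If a factorizing set $X$ is not a code, there is a class $\mathcal L$ of regular languages satisfying Condition 1 such that $\mathcal C(\mathcal L,\{X\})$ is not identifiable.

*Proof:* Let $\varphi$ map $\Gamma_0\subseteq\Delta$ bijectively onto $X$, and take $u\ne v$ with $\varphi(u)=\varphi(v)$. Neither string is empty, and they are not both single symbols. So we may assume $t=|u|\ge2$.

For every $\Gamma\subseteq\Delta$ with $|\Gamma|=|X|$, put into $\mathcal L$ the language $\Gamma^*$ and all finite $F$ with $\Gamma\subseteq F\subseteq\Gamma^*$ and $\Gamma^t\not\subseteq F$.

Each member contains all its symbols as strings. An inverse coding morphism as in Condition 1 can therefore only rename its symbols, so $\mathcal L$ is closed. To identify $\mathcal L$ from a sample $P$, conjecture $\mathrm{alph}(P)^*$ if $\mathrm{alph}(P)^t\subseteq P$, and conjecture $P$ otherwise.

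The extension contains $X^*$. It also contains every finite $S$ with $X\subseteq S\subseteq X^*$: take for $F$ the set $\Gamma_0$ together with one preimage, different from $u$, of each string of $S$. Proposition 1 applies. □

**Lemma 8.** If two codes $X,Y$ are incompatible, there is a class $\mathcal L$ of regular languages satisfying Condition 1 such that $\mathcal C(\mathcal L,\{X,Y\})$ is not identifiable.

*Proof:* Let $M=X^*\cap Y^*$. Since there is no bridge, $M\ne\{\varepsilon\}$. Let $T\subseteq M$ be given by Lemma 1.

Let $\mathcal F_X$ be the set of coding morphisms $f:\Gamma^*\to\Sigma^*$, for all $\Gamma\subseteq\Delta$, such that $f(\Gamma)$ is tight for $M$ and contained in $X^*$. Define $\mathcal F_Y$ likewise. These sets are finite by Lemma 1. Since $X$ and $Y$ are tight for $M$, they contain $\varphi_X$ and $\varphi_Y$, respectively. Let $\rho$ be the greatest length of the image of a symbol under any of these morphisms.

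*A separating language.* Let $(f,g)\in\mathcal F_X\times\mathcal F_Y$. If $f^{-1}$ and $g^{-1}$ agreed on $M$, then $f$ and $g$ would have the same domain by tightness, and would form a bridge. So $f^{-1}(w)\ne g^{-1}(w)$ for some nonempty $w\in M$. Both inverses are morphisms on $M$, and distinct strings have distinct $j$-th powers for $j\ge1$. Hence they also differ on every $w^j$.

We can therefore choose, one pair after another, strings $w_{f,g}\in M$ with $f^{-1}(w_{f,g})\ne g^{-1}(w_{f,g})$, each more than $\rho$ times as long as every string in $T$ and every earlier choice. Finally choose $z\in M$ more than $\rho$ times as long as all of these. Put

$$L=T\cup\{w_{f,g}\mid f\in\mathcal F_X,\ g\in\mathcal F_Y\}\cup z^+.$$

This is an infinite regular subset of $M$. If $f^{-1}(w)=g^{-1}(w')$, then $|w|\le\rho|w'|$ and $|w'|\le\rho|w|$. For $w=w_{f,g}$ and $w'\in L$, this forces $w'=w_{f,g}$, which is excluded by the choice of $w_{f,g}$. Consequently,

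$$f^{-1}(w_{f,g})\notin g^{-1}(L)\qquad(f\in\mathcal F_X,\ g\in\mathcal F_Y).\tag{2}$$

Define

$$\mathcal L=\{f^{-1}(L)\mid f\in\mathcal F_X\}\ \cup\ \{g^{-1}(S)\mid g\in\mathcal F_Y,\ T\subseteq S\subseteq L,\ S\text{ finite}\}.$$

All its members are regular.

*Closure.* Let $K=h^{-1}(S)$ be a member of either kind, with $S=L$ for the first kind. Let $\alpha$ be a coding morphism whose image contains $K$, and restrict it to $\mathrm{alph}(\alpha^{-1}(K))$. Then $h\circ\alpha$ is a coding morphism whose code is tight for $S$, and hence for $M$ by Lemma 1(3). Its image lies in that of $h$. So $h\circ\alpha\in\mathcal F_X$ if $h\in\mathcal F_X$, and likewise for $\mathcal F_Y$. Thus $\alpha^{-1}(K)=(h\circ\alpha)^{-1}(S)\in\mathcal L$.

*Identifiability.* On a sample $P$, conjecture $P$ if $P\subseteq g^{-1}(L)$ for some $g\in\mathcal F_Y$. Otherwise conjecture the first minimal language among the finitely many $f^{-1}(L)$, $f\in\mathcal F_X$, that contain $P$.

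A target of the second kind is identified by the first rule. For a target of the first kind, (2) shows that the first rule eventually ceases to apply. Eventually, too, each $f^{-1}(L)$ containing $P$ contains the whole target. The second rule then returns the target.

*The extension.* By Lemma 1(3), $X$ is tight for $L$, and $Y$ is tight for every finite $S$ with $T\subseteq S\subseteq L$. Hence $\mathcal C(\mathcal L,\{X,Y\})$ contains $L=\varphi_X(\varphi_X^{-1}(L))$ and all these sets $S=\varphi_Y(\varphi_Y^{-1}(S))$. Proposition 1 applies. □

Lemmas 5–8 together give the main theorem.

**Theorem 2.** For a recursively enumerable class $\mathcal X$ of factorizing sets, the following are equivalent.

(a) $\mathcal C(\mathcal L,\mathcal X)$ is identifiable in the limit from positive data for every class $\mathcal L$ over $\Delta$ satisfying Condition 1.

(b) The same holds for every such class of regular languages.

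(c) $\mathcal X$ consists of pairwise compatible codes.

*Proof:* Clearly (a) implies (b). Lemmas 7 and 8 show that (b) implies (c). Lemmas 6 and 5 show that (c) implies (a). □

Enumerability is used only in the last implication. It follows from Condition 2 whenever the algorithm in that condition outputs only members of $\mathcal X$, since each nonempty member is its own coarsest code. By Lemma 4, Theorem 2 then contains Theorem 1 of [14]. By Example 1, it also covers classes that cannot be enlarged to satisfy Condition 2. Example 2 and Lemmas 6 and 8 show that single codes cannot replace pairs in Theorem 1.

### 4.3 Time Analysis for Arbitrary Codes

By Theorem 2, an algorithm for arbitrary codes needs an assumption on $\mathcal L$ other than Condition 1. We use a quantitative form of the approximation property studied by Kobayashi and Yokomori [11].

**Condition 4.** $\mathcal L$ is a class of regular languages, closed under renaming of symbols, with the following properties.

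(1) Each nonempty finite $P\subseteq\Delta^*$ has a least superset $\langle P\rangle$ in $\mathcal L$. It satisfies $\mathrm{alph}(\langle P\rangle)=\mathrm{alph}(P)$, and a DFA for it is computable in time polynomial in $\|P\|$.

(2) Each nonempty $R\subseteq\Delta^*$ accepted by an NFA with $n$ states has a nonempty subset $P$ such that $R\subseteq\langle P\rangle$ and $\|P\|$ is polynomial in $n$. □

In this subsection $m$ is fixed and $\mathcal L$ satisfies Condition 4. The class $\mathcal X$ consists of codes, is closed under subsets, and has a polynomial time membership test. The class $\mathcal X_0$ of all codes is an example.

A language $\varphi(K)$ is represented by $\varphi$ and a DFA for $K$. Replacing each edge labelled $a$ by a path spelling $\varphi(a)$ gives an NFA of polynomial size. It is unambiguous because $\varphi$ is injective. Inclusion between unambiguous NFAs is decidable in polynomial time [12]. We can therefore compare codes directly, using Angluin's strategy of conjecturing a minimal language [1].

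**Identification Algorithm $\mathcal A'$**

**Input and Output:** as for $\mathcal A$

**Procedure** at stage $i$:

1. Read $w_i$. If $i>1$ and the previous conjecture contains $w_i$, output it again.
2. Otherwise compute $H_Y=\varphi_Y(\langle\varphi_Y^{-1}(S_i)\rangle)$ for every $Y\in\mathcal X$ that is tight for $S_i$. Output one that is minimal under inclusion.

We shall use the following fact twice. Let $H=\psi(K)\in\mathcal C(\mathcal L,\mathcal X)$ be produced by $Z$, let $Y\subseteq Z$, and let $P$ be a nonempty finite set in the domain of $\varphi_Y$. Then

$$\varphi_Y(P)\subseteq H\quad\text{implies}\quad\varphi_Y(\langle P\rangle)\subseteq H.\tag{3}$$

Indeed, after renaming the symbols of $K$ we may assume that $\psi$ extends $\varphi_Y$. Injectivity gives $P\subseteq K$, and so $\langle P\rangle\subseteq K$.

**Lemma 9.** The $i$-th conjecture of $\mathcal A'$ is a minimal member of $\mathcal C(\mathcal L,\mathcal X)$ containing $S_i$.

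*Proof:* Each $H_Y$ contains $S_i$, and it belongs to the extension by tightness and Condition 4(1). If a member $H$ of the extension contains $S_i$, its code has a subset $Y\in\mathcal X$ tight for $S_i$, and $H_Y\subseteq H$ by (3). So step 2 has a candidate and returns a minimal member. A conjecture kept in step 1 remains minimal. □

**Lemma 10.** Let $L\in\mathcal C(\mathcal L,\mathcal X)$ be accepted by an unambiguous NFA with $n$ states. There is $C\subseteq L$, with $\|C\|$ polynomial in $n$, such that every member of $\mathcal C(\mathcal L,\mathcal X)$ containing $C$ contains $L$.

*Proof:* Run the search of Lemma 1 for $L$ with shortest witnesses. We bound their lengths by the standard dimension argument for unambiguous automata.

For a code $Y$, put $s(Y)=1+\sum_{y\in Y}|y|$. The NFA for $Y^*$ with one cycle per string of $Y$ is unambiguous and has at most $s(Y)$ states. So $L\cap Y^*$ has an unambiguous NFA with at most $ns(Y)$ states. Subtracting the numbers of accepting paths for $L$ and $L\cap Y^*$, we can write the characteristic function of $L-Y^*$ as $w\mapsto\lambda\mu(w)\gamma$. Here $\lambda,\gamma$ are vectors and $\mu$ is a morphism into rational matrices of order at most $2ns(Y)$.

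The spans of $\{\lambda\mu(w)\mid |w|\le j\}$ grow strictly with $j$ until they become constant. Hence $|w(Y)|\le2ns(Y)$. Adding a factor of $w(Y)$ to $Y$ thus multiplies $s(Y)$ by at most $3n$. It follows that all witnesses and codewords in the search have length at most $(3n)^{m+1}$. By Lemma 1(1), $|\mathcal N|$ and $\|T\|$ are polynomial in $n$.

For each $Y\in\mathcal N$ with $L\subseteq Y^*$, the language $\varphi_Y^{-1}(L)$ has an NFA with $n$ states. Take a subset $P_Y$ of it as in Condition 4(2). Let $C$ be the union of $T$ and all the sets $\varphi_Y(P_Y)$. Then $C\subseteq L$, and $\|C\|$ is polynomial in $n$.

Suppose that $C\subseteq H\in\mathcal C(\mathcal L,\mathcal X)$. By Lemma 1(2), the code of $H$ has a subset $Y\in\mathcal N$ with $L\subseteq Y^*$. By (3), $L\subseteq\varphi_Y(\langle P_Y\rangle)\subseteq H$. □

**[Convergence]** Once $C\subseteq S_i$, the conjecture contains $L$ by Lemma 10 and equals $L$ by Lemma 9. It is never changed afterwards.

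**[Update Time]** Lemma 2 lists the candidate codes, Condition 4(1) supplies their automata, and the inclusion test of [12] selects a minimal language. The total time is polynomial in $\|S_i\|$.

**[Implicit Errors]** Suppose that every strictly increasing chain in $\mathcal L$ has at most $D$ nonempty members. Each error discards a conjecture $\varphi_Y(\langle\varphi_Y^{-1}(S_j)\rangle)$. For a fixed $Y$, the base languages of the discarded conjectures increase strictly, because a later conjecture contains the example that refuted an earlier one. By Lemma 2, there are at most $D(l+1)^{2m}$ errors.

We have proved the following theorem.

**Theorem 3.** Fix $m$. Let $\mathcal L$ satisfy Condition 4, and let $\mathcal X$ be a class of codes that is closed under subsets and decidable in polynomial time. Then $\mathcal A'$ identifies $\mathcal C(\mathcal L,\mathcal X)$ from polynomial time and data. If chains in $\mathcal L$ have at most $D$ nonempty members, it makes at most $D(l+1)^{2m}$ implicit errors. □

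## 5 Examples of Applications

We consider the three base classes treated in [14].

**Definition 5.** $\mathcal{RSR}$ is the class of languages accepted by DFAs in which each symbol labels at most one edge. For $k\ge1$, $\mathcal{DR}_k$ is the class accepted by *$k$-definite* DFAs, in which all paths with the same label of length $k$ end in the same state. For $k\ge0$, we use Angluin's characterization [2]: a regular language $K$ is in $\mathcal Rev_k$ iff

$$u_1vz,\ u_2vz\in K\ \text{ and }\ |v|=k\quad\text{imply}\quad(u_1v)^{-1}K=(u_2v)^{-1}K.\qquad\square$$

For $k\ge1$ we have $\mathcal{RSR}\subseteq\mathcal{DR}_k\subseteq\mathcal Rev_k$ and $\mathcal Rev_0\subseteq\mathcal Rev_k$. The constructions in the next lemma follow [2] and [11]. We include them for the size bounds.

**Lemma 11.** For fixed $m$ and $k$, these three classes satisfy Condition 4. Chains in $\mathcal{DR}_k$ have at most $(m+1)^{k+1}$ nonempty members.

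*Proof:* Closure under renaming is clear.

*Property (1).* For $\mathcal Rev_k$, Angluin's algorithm [2] computes the least superset in polynomial time, by merging states of the prefix tree of $P$.

For $\mathcal{RSR}$, merge the sources of equally labelled edges of the prefix tree, and likewise their targets. The result has one edge per symbol of $P$. It maps homomorphically into every DFA of this type that accepts all of $P$, so its language is least.

For $\mathcal{DR}_k$, let $\sigma(u)$ be the suffix of $u$ of length $\min(k,|u|)$. For any nonempty $P$, finite or not, define a DFA $A_P$ with initial state $\varepsilon$. It has an edge $\sigma(u)\xrightarrow{a}\sigma(ua)$ for each prefix $ua$ of a string of $P$, and final states $\sigma(u)$ for $u\in P$. This DFA is $k$-definite and accepts all of $P$. In any other such DFA, the state reached on a prefix $u$ depends only on $\sigma(u)$, so $A_P$ maps homomorphically into it. Hence $L(A_P)$ is the least superset of $P$.

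*Chains.* In particular, $K=L(A_K)$ for nonempty $K\in\mathcal{DR}_k$. Along a chain, the set of edges and final states of $A_K$ therefore grows strictly. It is nonempty and has at most $(m+1)\sum_{j=0}^km^j\le(m+1)^{k+1}$ elements.

*Property (2).* By the inclusions above, it suffices to find a small $P\subseteq R$ such that every $k$-reversible $K\supseteq P$ contains $R$. Let the NFA for $R$ also record $\sigma$ of its input, and delete useless states. At most $n(m+1)^k$ states remain.

For each state $s$, take a shortest string $u_s$ leading to $s$ and a shortest string $z_s$ leading from $s$ to a final state. Let $P$ consist of all $u_sz_s$, together with $u_saz_t$ for all edges $s\xrightarrow{a}t$. Then $P\subseteq R$, and $\|P\|$ is polynomial in $n$.

For such an edge, $u_sa$ and $u_t$ are equal or have a common suffix of length $k$. Both are completed by $z_t$ to a string of $K$, so $(u_sa)^{-1}K=u_t^{-1}K$. By induction, $w^{-1}K=u_t^{-1}K$ whenever $w$ leads to $t$. If $t$ is final, then $u_t\in P$, and hence $w\in K$. □

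Theorem 3 now gives the following.

**Theorem 4.** Fix $m$ and $k$, and let $\mathcal X$ be as in Theorem 3, for instance the class $\mathcal X_0$ of all codes.

(1) $\mathcal C(\mathcal{RSR},\mathcal X)$ and $\mathcal C(\mathcal{DR}_k,\mathcal X)$ are polynomial time identifiable in the sense of Yokomori. The number of implicit errors is at most $(m+1)^{k+1}(l+1)^{2m}$, with $k=1$ for $\mathcal{RSR}$.

(2) $\mathcal C(\mathcal Rev_k,\mathcal X)$ is identifiable from polynomial time and data. □

It remains to see whether (2) also holds in Yokomori's sense, and whether $m$ must be fixed in (1). Gold's adversary argument [8] reduces both questions to the construction of long chains.

**Lemma 12.** If a class contains nonempty finite languages $L_1\subsetneq\cdots\subsetneq L_r$, then every algorithm identifying it makes at least $r-1$ implicit errors on some positive presentation of $L_r$.

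*Proof:* Suppose that all examples so far lie in $L_j$, where $j<r$. Present the strings of $L_j$ cyclically until the conjecture represents $L_j$, which must happen. Then present a string of $L_{j+1}-L_j$, causing an error. Do this for $j=1,\ldots,r-1$, and finish by presenting $L_r$ cyclically. □

**Theorem 5.** (1) Let $m\ge2$ and $k\ge0$. If $\mathcal X$ contains a code with two strings, then $\mathcal C(\mathcal Rev_k,\mathcal X)$ is not polynomial time identifiable in the sense of Yokomori. In particular, this holds for $\mathcal X_0$ when $|\Sigma|\ge2$.

(2) Let $t\ge1$, $m\ge4t$ and $|\Sigma|\ge3t+1$. Let $\mathcal X$ contain all prefix codes in which no two strings share their first two symbols. Every algorithm identifying $\mathcal C(\mathcal{RSR},\mathcal X)$ makes at least $2^t-1$ implicit errors on some presentation of a target whose size is polynomial in $t$ and whose strings have length $2t+1$.

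*Proof:* (1) Let $t\ge2$, and list $\{a,b\}^t$ as $u_1,\ldots,u_{2^t}$ so that $u_1$ contains both symbols. Put $K_j=\{u_1u_1,\ldots,u_ju_j\}$.

Suppose that $pz,qz\in K_j$. If $|z|\ge t$, then $z$ determines the whole string, so $p=q$. Otherwise $|p|=|q|>t$, and $p^{-1}K_j=q^{-1}K_j=\{z\}$. Hence $K_j\in\mathcal Rev_0$. The language $\{a,b\}^{2t}$ is also in $\mathcal Rev_0$, and it has a DFA with $2t+1$ states.

Encode the chain $K_1\subsetneq\cdots\subsetneq K_{2^t}\subsetneq\{a,b\}^{2t}$ by the given code. Lemma 12 yields $2^t$ errors, while $l=O(t)$ and the size of the target is polynomial in $t$.

(2) Use symbols $\#_0,\ldots,\#_t$ and $a_{i,0},a_{i,1}$ for $1\le i\le t$. For $z\in\{0,1\}^t$, let

$$L_z=\{\#_0\,a_{1,x_1}\#_1\cdots a_{t,x_t}\#_t\mid x\in\{0,1\}^t,\ x\le z\},$$

where $\le$ is the lexicographic order. These languages form a chain with $2^t$ members. Consider the graph with initial state $p_0$, final state $q_t$, and the following edges:

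- $p_{i-1}\to p_i$ labelled $\#_{i-1}a_{i,z_i}$, for $1\le i\le t$;
- $p_{i-1}\to q_i$ labelled $\#_{i-1}a_{i,0}\#_i$, whenever $z_i=1$;
- two edges $q_{i-1}\to q_i$ labelled $a_{i,0}\#_i$ and $a_{i,1}\#_i$, for $2\le i\le t$;
- $p_t\to q_t$ labelled $\#_t$.

A path stays among the $p_i$ while $x$ agrees with $z$, and it moves to the $q_i$ when $x$ first becomes smaller. So the graph accepts $L_z$.

There are fewer than $4t$ labels. They form a prefix code, and no two share their first two symbols. Deleting useless edges and giving each remaining edge its own base symbol shows that $L_z\in\mathcal C(\mathcal{RSR},\mathcal X)$, with a representation of size polynomial in $t$. Lemma 12 completes the proof. □

For codes whose strings have distinct first symbols, the bounds of [16] and [14] are polynomial in the alphabet size as well. Theorem 5(2) shows that this is lost as soon as two symbols may be needed to distinguish codewords.

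## 6 Conclusions

Over a finite base alphabet, a recursively enumerable class of factorizing sets preserves the identifiability of all classes satisfying Condition 1 exactly when it consists of pairwise compatible codes. For fixed $m$ and $k$, the $k$-definite and $k$-reversible languages remain identifiable from polynomial time and data under extension by all codes. The first extension also meets Yokomori's criterion, whereas the second does not once both alphabets have at least two symbols.
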